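\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,xspace}
\usepackage[margin=3cm]{geometry}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem*{hypothesis}{Hypothesis (H)}

\newcommand{\open}{\textsc{Max Open $k$-Influence}\xspace}
\newcommand{\closed}{\textsc{Max Closed $k$-Influence}\xspace}
\newcommand{\dksh}{\textsc{Densest $k$-Subhypergraph}\xspace}
\newcommand{\dks}{\textsc{Densest $k$-Subgraph}\xspace}
\newcommand{\equa}{\textsc{Degree-$d$ Equation}\xspace}
\newcommand{\F}{\mathbb{F}}
\DeclareMathOperator{\thr}{thr}
\DeclareMathOperator{\cells}{cells}
\newcommand{\problembox}[4]{\medskip\noindent\fbox{\begin{minipage}{0.96\textwidth}
#1\\ \textbf{Input:} #2\\ \textbf{#3:} #4\end{minipage}}\medskip}

\title{Time, Seeds and Approximation Ratio in Influence Maximization\\ with Unanimity Thresholds}
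\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the problem of choosing $k$ seeds in a network so as to activate as many vertices as possible, when a vertex becomes active once all of its neighbors are. Bazgan, Chopin, Nichterlein and Sikora gave a $2^k$-approximation and left open what fpt-time can achieve. We show that, for all fixed integers $k,\alpha\ge1$ and every $r\ge2$, one can reach a $1/r$ fraction of the optimum for $k$ seeds with $\alpha k$ seeds in randomized time $n^{O(1+k/\log(\alpha r))}$. Our main result is that this exponent is optimal up to a constant factor, for all $k$, $\alpha$ and $r$ at once, unless \textsc{Max-Cut} and every \textsc{Max-$d$-Sat}, dense instances included, have randomized exact algorithms that are subexponential in the number of variables. In particular, ratio $(1+\varepsilon)^k$ is reachable in polynomial time, while under this worst-case assumption ratio $2^{o(k)}$ is not reachable in fpt-time even with $2^{o(k)}$ seeds. The same bounds hold for \dksh, and when each vertex tolerates one inactive neighbor. If two are tolerated, there is no $n^{1-\varepsilon}$-approximation in fpt-time unless $\mathsf{FPT}=\mathsf{W[2]}$.
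\end{abstract}

\section{Introduction}

Threshold models describe how a behavior spreads from a few initial adopters, called \emph{seeds}, through a social network~\cite{KKT,Chen}. Each vertex $v$ of a graph has a threshold $\thr(v)$ and turns active as soon as that many of its neighbors are active. Bazgan \emph{et al.}~\cite{BCNS} asked how well the best set of $k$ seeds can be approximated in fpt-time, that is, in time $f(k)n^{O(1)}$. For majority thresholds and for thresholds at most two they excluded ratio $n^{1-\varepsilon}$ unless $\mathsf{FPT}=\mathsf{W[2]}$. \emph{Unanimity} thresholds, $\thr(v)=\deg(v)$, turned out to be different: here they found a polynomial-time $2^k$-approximation. The fpt-time lower bounds for this case are the open entries of their table of results, and they asked whether a constant ratio is possible.

With unanimity thresholds, a non-seed is activated exactly when all its neighbors are seeds. The problem is thus a close relative of \dksh, which asks for $k$ vertices containing as many hyperedges as possible, and the later lower bounds come from that side. Chalermsook \emph{et al.}~\cite{CCK} excluded ratio $k^{o(1)}$ for \dks in fpt-time under Gap-ETH. The closest earlier work is by Manurangsi, Rubinstein and Schramm~\cite{MRS}. They introduced an average-case assumption, the Strongish Planted Clique Hypothesis. Under it they showed that \dksh has no $2^{o(k)}$-approximation in fpt-time, and that a constant ratio for \dks needs time $n^{\Omega(k)}$.

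We know of no earlier exponential lower bound on the ratio from a worst-case assumption. Moreover, subexponential algorithms for \textsc{3-Sat} were announced in 2026 (see~\cite{SH,Subspace}), so ETH and Gap-ETH are no longer a safe basis for one.

\paragraph{Our results}
We consider algorithms that may use $\alpha k$ seeds and must reach a $1/r$ fraction of the optimum for $k$ seeds. Let $e(k,\alpha,r)$ be the best exponent of the running time of such an algorithm. We prove that
\[
e(k,\alpha,r)=\Theta\Bigl(1+\frac{k}{\log(\alpha r)}\Bigr)\qquad\text{for all } k,\alpha\ge1 \text{ and } r\ge2 .
\]
The upper bound is unconditional. The lower bound assumes Hypothesis~(H): for some $d$, deciding whether one integer polynomial of degree $d$ has a zero in $\{0,1\}^n$ takes randomized time $2^{\Omega(n)}$. This is a worst-case assumption about an exact problem. It holds as soon as \textsc{Max-Cut}, or \textsc{Max-$d$-Sat} for some $d$, needs randomized time exponential in the number of variables. These instances may be dense, and we know of no way to handle them with a subexponential algorithm for \textsc{3-Sat}.

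The formula applies whether or not seeds count as activated (\closed and \open), and it applies to \dksh. For the latter it yields both extreme regimes considered in~\cite{MRS} and everything between them. It also shows that extra seeds and a weaker ratio are interchangeable: only the product $\alpha r$ matters. Finally, we determine how far the thresholds may drop below the degrees. Table~\ref{tab} gives a summary.

\begin{table}[ht]
\centering
\begin{tabular}{|l|c|c|c|}
\hline
Thresholds & Bounds & Ratio in fpt-time & Exponent $e(k,\alpha,r)$\\
\hline
Unanimity, or & Upper & $(1+\varepsilon)^k$ [Th.~\ref{th:alg}] & $O(1+k/\log(\alpha r))$ [Th.~\ref{th:upper}]\\
$\thr\ge\deg-1$ & Lower & $2^{o(k)}$ [Cor.~\ref{cor:fpt}] & $\Omega(1+k/\log(\alpha r))$ [Th.~\ref{th:lower}]\\
\hline
$\thr\ge\deg-2$ & Lower & $n^{1-\varepsilon}$ [Prop.~\ref{prop:two}] & not studied\\
\hline
\end{tabular}
\caption{Results for \open and \closed, for every $\varepsilon>0$. The first row of lower bounds assumes~(H), the second $\mathsf{FPT}\ne\mathsf{W[2]}$.}
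\label{tab}
\end{table}

The main difficulty in the lower bound is that a set of seeds has no prescribed shape. In a reduction from constraint satisfaction, the seeds may give many labels to a few variables and none to the others. We have to prevent this with only a linear increase of the parameter, and against sets that are exponentially larger than the intended one. Theorem~\ref{th:hyper}, an unconditional reduction, does so by attaching slices of multivariate polynomials to the labels.

Section~\ref{sec:prelim} fixes notation and collects basic facts. Section~\ref{sec:hard} proves the lower bound. Section~\ref{sec:alg} gives the algorithms and treats thresholds close to the degree. Section~\ref{sec:concl} lists open questions.

\section{Preliminaries \& Basic Observations}\label{sec:prelim}

\paragraph{Terminology}
Graphs are simple and undirected, and hypergraphs have no repeated hyperedges. We write $[n]=\{1,\dots,n\}$, and logarithms are binary. Starting from a seed set $S$, in each round every vertex $v$ with at least $\thr(v)$ active neighbors becomes active. The final active set is $\sigma[S]$, and $\sigma(S)=\sigma[S]\setminus S$.

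\paragraph{Problems definition}
We study the following problem.

\problembox{\open}{A graph $G$ with thresholds and an integer $k$.}{Output}{A set $S$ of at most $k$ vertices maximizing $|\sigma(S)|$.}

\noindent In \closed the objective is $|\sigma[S]|$. In \dksh the input is a hypergraph and the objective is the number of hyperedges contained in $S$. Our reductions start from the next problem.

\problembox{\equa}{A polynomial $P$ of degree at most $d$ in $n$ variables, with integer coefficients of absolute value at most $2^{\sqrt n}$.}{Question}{Is there an $x\in\{0,1\}^n$ with $P(x)=0$?}

\begin{hypothesis}
There are $d\ge2$ and $c>0$ such that no bounded-error randomized algorithm solves \equa in time $O(2^{cn})$.
\end{hypothesis}

The size of a cut, and the number of satisfied clauses of a $d$-CNF formula, are polynomials of degree $2$ and $d$ with coefficients $n^{O(1)}$. If (H) fails, then trying all target values solves \textsc{Max-Cut} and every \textsc{Max-$d$-Sat} in randomized time $O(2^{cn})$ for every $c>0$.

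\paragraph{Approximation}
Fix integers $k,\alpha\ge1$ and a real $r\ge2$. An \emph{$(\alpha,r)$-approximation} is a randomized algorithm that returns at most $\alpha k$ vertices whose value, with probability at least $2/3$, is at least $1/r$ times the optimum for $k$ vertices. The \emph{exponent} $e(k,\alpha,r)$ is the infimum of all $t\ge1$ for which such an algorithm runs in time $O(|I|^t)$ on instances $I$. The algorithm and the hidden constant may depend on $k$, $\alpha$ and $r$.

\paragraph{Constraint satisfaction}
A \emph{$(K,d)$-CSP} has $K$ variables, each with a nonempty set of at most $N$ labels, and one constraint for every set of $d$ variables. The constraint lists the allowed labelings of that set. We call $N$ the \emph{alphabet size}. The instance is \emph{$\gamma$-far} if every assignment violates at least $\gamma K^d$ constraints.

\paragraph{Basic results}
The first lemma is a variant of an observation in~\cite{BCNS}.

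\begin{lemma}\label{lem:closed}
A set of at most $\alpha k$ seeds with ratio $r\ge1$ for \open can be turned in polynomial time into such a set for \closed.
\end{lemma}
\begin{proof}
Let $Z$ be the set. Add inactive vertices one at a time, until there are $\alpha k$ seeds or all $n$ vertices are active. The closed value is then at least $\min\{n,k+|\sigma(Z)|\}$. The closed optimum is at most $n$, and at most $k$ plus the open optimum.
\end{proof}

We use two known families of codes.

\begin{lemma}[Gallager~\cite{Gal}]\label{lem:ldpc}
For every $w\ge4$ there is $\delta\in(0,1)$ such that, for all large multiples $\ell$ of $w$, some $0/1$ matrix $H$ with $3\ell/w$ rows and $\ell$ columns has $w$ ones in each row and has every set of at most $\delta\ell$ columns linearly independent over $\F_2$, hence over $\mathbb Q$.
\end{lemma}

\begin{lemma}\label{lem:ag}
Let $p\ge53$ be prime, $\F=\F_{p^2}$, $\ell\ge1$ and $h\ge48p\ell$. There are a subspace $\mathcal W\subseteq\F^h$ and a linear map $E\colon\F^\ell\to\mathcal W$ such that
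\begin{enumerate}
\item the first $\ell$ coordinates of $E(x)$ are $x$;
\item the coordinatewise square $E(x)^2$ lies in $\mathcal W$;
\item every nonzero word of $\mathcal W$ has at most $h/4$ zeros.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $Q=p^j$ with $j\ge1$ and $\ell\le Q\le p\ell$. Garcia and Stichtenoth~\cite{GS} give a function field over $\F$ of genus at most $Q$ with at least $(p-1)Q$ rational places. Choose a rational place $\infty$ and $48Q$ others, and list the others cyclically up to length $h$. Let $\mathcal W$ consist of the evaluations of the Riemann--Roch space $L(6Q\infty)$ along this list. A nonzero word has at most $6Q\cdot 2h/(48Q)=h/4$ zeros. Since $3Q-\ell\ge2Q$, the Riemann--Roch theorem shows that $L(3Q\infty)$ takes all possible values at the first $\ell$ places. A linear right inverse of this evaluation map defines $E$.
\end{proof}

\section{Parameterized inapproximability}\label{sec:hard}

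We reduce \equa to a CSP with a constant gap, this CSP to \dksh, and the latter to influence maximization. The number $K$ of variables is fixed throughout. Terms $O(\cdot)$ and $o(\cdot)$ may depend on it, but the constants $C$, $C'$, $C''$ and $\gamma$ do not.

\subsection{Basic reduction}

This step combines familiar tools. We guess block contributions as in Williams~\cite{Wil}, encode many coordinates in parallel as in Guruswami \emph{et al.}~\cite{GLRSW}, use tensor products of algebraic geometry codes as in Ben-Sasson \emph{et al.}~\cite{BKKMS}, and compare planes as in~\cite{BS,Vid}.

\begin{lemma}\label{lem:csp}
For all $d\ge2$ and $\varepsilon>0$ there are $\gamma>0$ and $C$ with the following property. Let $K\ge C$ be a fixed multiple of $3$. From an instance of \equa with $n$ variables one can compute, in time $2^{\varepsilon n+Cn/K+o(n)}$, a list of at most $2^{\varepsilon n+o(n)}$ $(K,d)$-CSPs of alphabet size $O(2^{Cn/K})$. For a yes-instance, one of them is satisfiable. For a no-instance, all of them are $\gamma$-far.
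\end{lemma}

\begin{proof}
Choose $w\ge4$ with $3\log(w+1)/w\le\varepsilon$ and a prime $p>\max\{w,52\}$. Let $h=K/3$ and let $\ell$ be the largest multiple of $w$ with $48p\ell\le h$. For large $K$, the ratio $K/\ell$ is bounded in terms of $\varepsilon$. Take $H,\delta$ from Lemma~\ref{lem:ldpc} and $\F,E,\mathcal W$ from Lemma~\ref{lem:ag}. Add dummy variables so that $n=\ell^3b$. We view an assignment $x$ as a matrix with rows $x_1,\dots,x_\ell$ and with columns indexed by $[\ell]^2\times[b]$. The list has one CSP for each outcome of the following two guesses.

\emph{First guess.} Guess the integer matrix $z=Hx$. Its entries lie in $\{0,\dots,w\}$, so there are at most $2^{\varepsilon n}$ choices. Compute a solution $x^0$ of $Hx^0=z$ over $\F$, and discard $z$ if there is none.

Let $S\subseteq[\ell]$ have size at least $(1-\delta)\ell$. The columns of $H$ outside $S$ are independent. Hence, when $Hx=z$, every row of $x$ is a rational combination of the rows $x_u$ with $u\in S$ and the rows of $z$, with coefficients that depend only on $H$ and $S$. So there are affine maps $A^S_u$ with
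\begin{equation}\label{eq:erase}
x=\sum_{u\in S}A^S_u(x_u)\qquad\text{whenever }Hx=z .
\end{equation}

\emph{Second guess.} Call $\mathcal F\subseteq[\ell]^d$ \emph{rich} if it consists of at least $(1-\delta^d)\ell^d$ tuples, each with distinct entries. By Markov's inequality, applied to one coordinate after another, a rich set contains all leaves of a prefix tree of depth $d$ in which each inner node has at least $(1-\delta)\ell$ children.

A Boolean variable equals its square, so on Boolean inputs $P(x)$ is a constant plus $\Psi(x,\dots,x)$ for a $d$-linear form $\Psi$. Expand the first argument of $\Psi$ by~\eqref{eq:erase}, with $S$ the children of the root. In the term belonging to $u_1$, expand the second argument with $S$ the children of $u_1$, and so on. This gives polynomials $P^{\mathcal F}_u$ with
\begin{equation}\label{eq:rich}
P(x)=\sum_{u\in\mathcal F}P^{\mathcal F}_u(x_{u_1},\dots,x_{u_d})\qquad\text{for all Boolean $x$ with }Hx=z .
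\end{equation}
Their values are rationals with denominator $O(1)$ and absolute value $2^{O(\sqrt n)}$. Guess the value of $P^{\mathcal F}_u$ for every rich $\mathcal F$ and every $u\in\mathcal F$, in such a way that the guesses for each $\mathcal F$ sum to zero. There are $2^{O(\sqrt n)}$ choices.

\emph{The CSP.} Consider arrays on $[h]^3$ whose entries are $b$ pairs $(Y,W)\in\F^2$. A line along axis~2 or~3 is \emph{admissible} if each of its $2b$ components lies in $E(\F^\ell)$. A line along axis~1 is \emph{admissible} if each $Y$-component lies in $E(\ker H)$, with the kernel taken over $\F$, and each $W$-component lies in $\mathcal W$ and vanishes on $[\ell]$. The admissible lines along an axis form a linear space, and two different ones differ in at least $3h/4$ points.

The variables are the $3h$ axis-parallel planes. A label is an array on the plane all of whose lines are admissible. For the plane $\{u\}\times[h]^2$ we require in addition that, at each position in $[\ell]^2\times[b]$,
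\begin{equation}\label{eq:bool}
W=X^2-X,\qquad\text{where } X=Y+E(x^0)_u
\end{equation}
and $E$ is applied to the corresponding column of $x^0$. If $u\le\ell$ we also require $X\in\{0,1\}$, and we say that the label \emph{displays} the Boolean row formed by these values $X$. Every plane has at least one and at most $|\F|^{2bh^2}=O(2^{Cn/K})$ labels.

The constraint on $d$ planes demands that their labels agree wherever two of the planes meet. If the planes are $\{u_i\}\times[h]^2$ with $u_1,\dots,u_d\le\ell$, it demands that, for every ordering $u$ and every rich $\mathcal F\ni u$, the polynomial $P^{\mathcal F}_u$ takes its guessed value on the displayed rows.

\emph{Yes-instances.} Let $x$ be a Boolean zero and make the correct guesses. For each column $\xi$ of $x$, with corresponding column $\xi^0$ of $x^0$, write $(E(\xi-\xi^0),E(\xi)^2-E(\xi))$ along axis~1. Extend by $E$ along axes~2 and~3. The planes of this array satisfy all constraints.

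\emph{No-instances.} Suppose that an assignment violates fewer than $\gamma K^d$ constraints. We find a Boolean zero of $P$, provided that $\gamma$ is small and $K$ is large in terms of $d$ and $\varepsilon$.

Call a plane \emph{bad} if it disagrees with at least $3h/8$ other planes, and \emph{good} otherwise. A disagreeing pair violates $\binom{K-2}{d-2}$ constraints, and a constraint contains $\binom d2$ pairs. So at most $c_d\gamma K$ planes are bad, where $c_d$ depends only on $d$. Any two good planes agree. Indeed, otherwise they differ in $3h/4$ points of their common line, and the third plane through each of these points disagrees with one of them.

The good planes in the three directions have index sets $G_1,G_2,G_3$ of size more than $h/2$. They define an array on $G_1\times G_2\times G_3$ whose lines are restrictions of admissible lines. This array therefore lies in the tensor product of the three restricted codes, and it extends to an array $T$ on $[h]^3$ with admissible lines only. Restriction to $G_i$ is injective on admissible lines, so the label of every good plane is the corresponding plane of $T$.

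Let $y$ be the $Y$-part of $T$ on $[\ell]^3$ and put $x=y+x^0$. Then $Hx=z$ over $\F$. Let $\xi$ be a column of $x$ and $W$ the $W$-component of its line. By~\eqref{eq:bool}, the word $W-E(\xi)^2+E(\xi)\in\mathcal W$ vanishes on $G_1$, so it is zero. As $W$ vanishes on $[\ell]$, we get $\xi^2=\xi$. Thus $x$ is Boolean, and $Hx=z$ holds over the integers because $p>w$. Each good plane $\{u\}\times[h]^2$ with $u\le\ell$ displays $x_u$.

Delete from $[\ell]^d$ the tuples with a repeated entry, a bad plane or a violated constraint. Their number is at most $d^2\ell^{d-1}+dc_d\gamma K\ell^{d-1}+d!\,\gamma K^d\le\delta^d\ell^d$. The remaining set $\mathcal F$ is rich, and every term of~\eqref{eq:rich} has its guessed value. Hence $P(x)=0$.
\end{proof}

\subsection{From constraints to hyperedges}

The next theorem is the core of the lower bound. Note that the bound $B$ is arbitrary and does not affect the exponent of the running time.

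\begin{theorem}\label{th:hyper}
For all $d\ge2$ and $\gamma\in(0,1)$ there are $C'$ and a multiple $m$ of $3$ with the following property. Fix a multiple $K$ of $m^4$ and integers $B\ge1$ and $1\le s\le K/C'$. There are an integer $\Lambda\ge1$ and a randomized algorithm that maps a $(K,d)$-CSP of alphabet size $N$, in time $O(N^{C's})$, to a hypergraph such that, with probability $1-o(1)$ as $N\to\infty$,
\begin{enumerate}
\item if the CSP is satisfiable, then some $2K$ vertices contain $\Lambda$ hyperedges;
\item if it is $\gamma$-far, then every set of at most $B$ vertices contains at most $2^{1-s}(B/K)\Lambda$ hyperedges.
\end{enumerate}
\end{theorem}

The hypergraph has left and right vertices. A left vertex carries a label and a set of \emph{cells}. Left vertices of different variables can share many cells, but those of one variable cannot. So about $K$ left vertices have few cells in total only if they are spread over almost all variables. The right vertices measure the number of cells, in the manner of Lin's threshold graphs~\cite{Lin}. Hyperedges are complete subgraphs, as in~\cite{MRS}. A different way of removing colors, for set intersection problems, is due to Bukh \emph{et al.}~\cite{BKN}.

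\paragraph{Construction}
Let $\beta\le\gamma/(25d)$ be the reciprocal of an integer. Let $m\ge1/\beta$ be a multiple of $3$ so large that
\begin{equation}\label{eq:m}
(1-\beta/8)^{\lfloor\beta(m-1)/2\rfloor}+\frac{8}{\beta m^5}<\frac1{8m^4}.
\end{equation}
Put $c_0=10m^4$, choose an integer $a$ with $4c_0(1-\beta/2)^a\le1/2$, and put $\tau=(4c_0)^{-da}/4$ and $\lambda=8/(\beta\tau)$. All these numbers depend only on $d$ and $\gamma$.

Write $K=m^4g$ and $D=g^{m-1}$. By duplicating labels, which increases $N$ by a factor $O(1)$, we may assume that every label set is $[N]$, that $M:=N^{4m^4}$ equals $q^D$ for a power of two $q\ge K$, and that all probabilities below are powers of two. Fix $Z\subseteq\F_q$ with $|Z|=m^3g$, and identify the variables of the CSP with the pairs $(i,u)\in[m]\times Z$. We call $i$ the \emph{axis} of $(i,u)$.

A \emph{slice} of $(i,u)$ is a polynomial over $\F_q$ in the indeterminates $z_{i'}$, $i'\in[m]\setminus\{i\}$, of degree less than $g$ in each. Every variable has $M$ slices, and we regard slices of different variables as different objects. The \emph{cells} of a slice $f$ of $(i,u)$ are the pairs
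\[
\bigl(\{(i,u),(i',v)\},\ f|_{z_{i'}=v}\bigr)\qquad (i'\ne i,\ v\in Z).
\]
There are $\Delta=K-K/m$ of them. We write $\cells(A)$ for the number of distinct cells of a set $A$ of slices. A polynomial $\Phi(z_1,\dots,z_m)$ of degree less than $g$ in each indeterminate gives the slice $\Phi|_{z_i=u}$ to each variable $(i,u)$. Every cell of these $K$ slices occurs twice, so they have $U=K\Delta/2$ cells in total.

We build a graph by the following independent random choices.
\begin{itemize}
\item Each slice gets a uniform tag in $[N^2]$. If the tag is at most $N$, the slice is a \emph{left vertex} and the tag is its \emph{label}.
\item Any two slices are joined with probability $N^{-1/K}$.
\item There are $R=M^{\lambda(1+\beta)}$ \emph{right vertices}. Any two are joined with probability $M^{-\lambda\beta/K}$.
\item Each right vertex marks each cell with probability $M^{-\lambda/U}$. It is joined to the left vertices all of whose cells it has marked.
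\end{itemize}
A $d$-tuple of left vertices is \emph{valid} if they belong to different variables and their labels satisfy the constraint on these variables. Let $j=das$. The hyperedges are the cliques with $j$ left and $s$ right vertices in which every $d$ distinct left vertices are valid. Put $\Lambda=\binom Kj\binom Ks$. For a suitable $C'$ the construction takes time $O(N^{C's})$, and $s\le K/C'$ implies $j\le\beta K/(2d)$.

Below, a set is \emph{small} if it has at most $B$ elements, and ``w.h.p.'' means with probability $1-o(1)$.

\begin{lemma}\label{lem:yes}
If the CSP is satisfiable, then w.h.p.\ some $2K$ vertices contain $\Lambda$ hyperedges.
\end{lemma}
\begin{proof}
Fix a satisfying assignment. Let $X$ count the polynomials $\Phi$ whose $K$ slices are pairwise joined and have the labels of this assignment as tags. All $\Phi$ have the same positive probability of being counted. Suppose that $\Phi$ and $\Phi'$ have the same slice exactly on a set $I$ of variables. Then the probability that both are counted exceeds the product of the two probabilities by the factor $N^{2|I|+\binom{|I|}2/K}\le N^{3|I|}$.

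Some axis contains at least $|I|/m$ members of $I$. By interpolation, any $g$ slices of a uniformly random $\Phi$ along one axis are independent and uniform. Two random polynomials therefore agree on $I$ with probability at most $M^{-\min\{g,|I|/m\}}\le M^{-|I|/m^4}=N^{-4|I|}$. Hence
\[
\frac{\mathbb E X^2}{(\mathbb E X)^2}\le\sum_I N^{-|I|}=(1+1/N)^K=1+o(1),
\]
and w.h.p.\ $X>0$.

Fix a counted $\Phi$ before exposing the marks. Its slices have $U$ cells, so their number of common right neighbors is binomial with mean $M^{\lambda\beta}$. W.h.p.\ it is at least $n'=M^{\lambda\beta}/2$. These neighbors are joined with probability $(2n')^{-1/K}$. This is far above the threshold $n'^{\,-2/(K-1)}$ for containing a $K$-clique~\cite{ER}. Such a clique and the $K$ slices contain $\Lambda$ hyperedges.
\end{proof}

The next lemma says that left vertices of one variable share almost no cells. The idea is that sharing compounds: each substitution for an indeterminate would shrink the set by a constant factor, whereas the random tags allow all $m-1$ substitutions together to shrink it only by a factor polynomial in $m$.

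\begin{lemma}\label{lem:one}
W.h.p.\ every small set $A$ of left vertices of one variable has $\cells(A)\ge(1-\beta)\Delta|A|$.
\end{lemma}
\begin{proof}
For a set $A$ of slices of one variable, let $\nu(A)$ be the expected number of distinct values of its members at a uniform point of $Z^{m-1}$. We first show that w.h.p.
\begin{equation}\label{eq:nu}
\nu(A)\ge|A|/(8m^4)\qquad\text{for every small set $A$ of left vertices of one variable.}
\end{equation}
Suppose that $L$ slices violate this inequality. By averaging, there is a grid $Z_1\times\dots\times Z_{m-1}\subseteq Z^{m-1}$ with sides of size $g$ on which the numbers of distinct values sum to less than $DL/(8m^4)$. The slices are determined by the grid, the pattern of equalities at each grid point, and these values. So there are $O(q^{DL/(8m^4)})=O(N^{L/2})$ such sets. Each consists of left vertices with probability $N^{-L}$. A union bound over $1\le L\le B$ proves~\eqref{eq:nu}.

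Assume~\eqref{eq:nu}. It suffices to show that every nonempty small $A$ has a member that shares fewer than $\beta\Delta$ cells with the other members, since we can then remove it and use induction. Suppose that $A$ has no such member. For each $f\in A$ and each pair $(i',v)$ at which the cell of $f$ is shared, fix a \emph{partner} $f'\in A\setminus\{f\}$ with the same cell.

Substitute uniform values from $Z$ for the $m-1$ indeterminates, in a uniformly random order. After $t$ steps, split $A$ into \emph{blocks} of slices that have become equal, and let $\varphi_t$ be the number of blocks. Blocks only merge, so $\nu(A)\le\mathbb E\varphi_t$ for all $t$. Put $\eta=g/|Z|=m^{-3}$. For a given indeterminate, fewer than $g$ values make two different polynomials equal. Hence two given slices lie in one block at time $t$ with probability at most $t\eta$. Also, one slice is the partner of a given $f$ for at most $\eta\Delta$ pairs.

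Let $t\le\beta(m-1)/2$. Call $f$ \emph{stuck} at time $t$ if, for more than $\beta\Delta/4$ pairs, its partner lies in its own block. By Markov's inequality this has probability at most $4t\eta/\beta\le2m\eta$. The block of a stuck slice has at least $\beta/(4\eta)$ members. So the expected number of blocks that consist of stuck slices only is at most $8m\eta^2|A|/\beta$.

If $f$ is not stuck, then at least $\beta\Delta-t\Delta/(m-1)-\beta\Delta/4\ge\beta\Delta/4$ pairs $(i',v)$ have an unused indeterminate $z_{i'}$ and a partner outside the block of $f$. Choosing such a pair in the next step merges the two blocks. Thus the block of $f$ merges with another one with probability at least $\beta/4$. The number of blocks drops by at least half the number of blocks that merge, so
\[
\mathbb E\varphi_{t+1}\le\mathbb E\varphi_t-\frac\beta8\Bigl(\mathbb E\varphi_t-\frac{8|A|}{\beta m^5}\Bigr).
\]
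After $\lfloor\beta(m-1)/2\rfloor$ steps, \eqref{eq:m} gives $\nu(A)<|A|/(8m^4)$. This contradicts~\eqref{eq:nu}.
\end{proof}

Call a set $A$ of left vertices \emph{light} if $\cells(A)\le(1+2\beta)U$.

\begin{lemma}\label{lem:light}
Assume the conclusion of Lemma~\ref{lem:one}, and let $A$ be a small set of left vertices. Then $\cells(A)\ge U|A|/(2K)$. If $A$ is light and the CSP is $\gamma$-far, then $A$ contains at most $(1-\beta)K^d$ valid ordered $d$-tuples.
\end{lemma}
\begin{proof}
Let $A$ have $L_c$ vertices of the variable $c$, and let $\kappa$ be the number of variables with $L_c>0$. A cell belongs to exactly two variables $c,c'$, which lie on different axes. At most $\min\{L_c,L_{c'}\}$ cells occur for both. Bounding each nonzero minimum by the average gives
\begin{equation}\label{eq:cells}
\cells(A)\ge|A|\Bigl((1-\beta)\Delta-\tfrac12\min\{\Delta,\kappa\}\Bigr).
\end{equation}
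This is at least $|A|\Delta/4=U|A|/(2K)$.

Let $A$ be light. The second claim is clear if $|A|\le(1-\beta)K$, so assume otherwise. Then~\eqref{eq:cells} yields
\[
|A|\le\frac{1+2\beta}{1-2\beta}K\le(1+5\beta)K,\qquad
\kappa\ge\Bigl(2-2\beta-\frac{1+2\beta}{1-\beta}\Bigr)\Delta\ge(1-6\beta)\Delta\ge(1-7\beta)K .
\]
Choose one vertex of $A$ for each of the $\kappa$ variables. Their labels extend to an assignment, so they form at most $(1-\gamma)K^d$ valid tuples. The number of other tuples is
\[
|A|^d-\kappa^d\le12\beta Kd\bigl((1+5\beta)K\bigr)^{d-1}\le24d\beta K^d .
\]
The claim follows from $\gamma\ge25d\beta$.
\end{proof}

\begin{lemma}\label{lem:peel}
W.h.p.\ both of the following hold.
\begin{enumerate}
\item For $i\ge1$, a small set of vertices on one side contains at most $(B/K)(2c_0K)^i$ ordered $i$-cliques.
\item Let $X$ and $Y$ be small sets of left and right vertices, not both empty. Then some vertex of $X$ has fewer than $\tau K$ neighbors in $Y$, or some vertex of $Y$ has a light neighborhood in $X$.
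\end{enumerate}
\end{lemma}
\begin{proof}
1. For $1\le L\le B$, the expected number of $L$-sets spanning at least $5m^4KL$ edges is $O(M^LN^{-5m^4L})$ on the left and $O(R^LM^{-5m^4\lambda\beta L})$ on the right. Both are $o(1)$. So w.h.p.\ every small set on one side can be ordered so that each vertex has fewer than $c_0K$ later neighbors. Counting cliques by their first vertex gives at most $iB(c_0K)^{i-1}\le(B/K)(2c_0K)^i$ ordered $i$-cliques.

2. Fix tags for which Lemma~\ref{lem:one} holds. In a counterexample $X$ is nonempty, no neighborhood $A_w\subseteq X$ of a vertex $w\in Y$ is light, and $\sum_w|A_w|\ge\tau K|X|$. Given $X$, there are $O(1)$ choices for $|Y|$ and the sets $A_w$. As $A_w$ is not light, $\cells(A_w)-(1+\beta)U\ge\beta\cells(A_w)/2$. By Lemma~\ref{lem:light}, the expected number of right vertices joined to all of $A_w$ is
\[
RM^{-\lambda\cells(A_w)/U}\le M^{-\lambda\beta|A_w|/(4K)} .
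\]
Distinct right vertices mark cells independently. Hence $X$ is part of a counterexample with probability $O(M^{-\lambda\beta\tau|X|/4})=O(M^{-2|X|})$. There are $O(M^L)$ sets $X$ of size $L$, and a union bound finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:hyper}]
Part~1 is Lemma~\ref{lem:yes}. For part~2, consider a small set of vertices. By Lemma~\ref{lem:peel} we can delete its vertices one at a time so that, among the vertices still present, a deleted left vertex has fewer than $\tau K$ right neighbors and a deleted right vertex has a light left neighborhood.

We count hyperedges with both sides ordered, according to their first deleted vertex. Suppose that it is a right vertex. The right side then determines this vertex, and the left side is a sequence of $as$ valid tuples in its light neighborhood. This gives at most
\[
(B/K)(2c_0K)^s\bigl((1-\beta)K^d\bigr)^{as}
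\]
ordered hyperedges. If it is a left vertex, we choose the left side first and get at most
\[
(B/K)(2c_0K)^j(\tau K)^s .
\]
Since $s\le j\le\beta K/(2d)$, the number $j!\,s!\,\Lambda\ge(K-j)^j(K-s)^s$ is at least $((1-\beta/2)K^d)^{as}(K/2)^s$, and also at least $(K/2)^{j+s}$. Using $1-\beta\le(1-\beta/2)^2$, the number of hyperedges divided by $\Lambda$ is at most
\[
\frac BK\Bigl[\bigl(4c_0(1-\beta/2)^a\bigr)^s+\bigl(2\tau(4c_0)^{da}\bigr)^s\Bigr]\le\frac BK\,2^{1-s}. \qedhere
\]
\end{proof}

\subsection{Inapproximability results}

\begin{theorem}\label{th:lower}
Assume (H). There is $\theta>0$ such that, for all integers $k,\alpha\ge1$ and all $r\ge2$,
\[
e(k,\alpha,r)\ge\frac{\theta k}{\log(\alpha r)}
\]
for \dksh, and for \open and \closed with unanimity thresholds, even on bipartite graphs.
\end{theorem}
\begin{proof}
Let $d,c$ be as in (H). Apply Lemma~\ref{lem:csp} with $\varepsilon=c/4$, and Theorem~\ref{th:hyper} with the resulting $\gamma$. Suppose that an $(\alpha,r)$-approximation runs in time $O(|I|^t)$, where $t\ge1$ and $t\log(\alpha r)\le\theta k$. We derive a contradiction when $\theta$ is small in terms of $d$ and $c$.

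Let $K$ be the largest multiple of $m^4$ with $2K\le k$, let $B=\alpha k$, and let $s=\lceil\log(16\alpha r)\rceil\le6\log(\alpha r)$. We have $k\ge1/\theta$ and $s\le6\theta k$. So for small $\theta$ we get $k\le4K$, $K\ge C$ and $s\le K/C'$. Apply Theorem~\ref{th:hyper} to a CSP from the list of Lemma~\ref{lem:csp}. W.h.p., if the CSP is satisfiable, then at most $k$ vertices contain $\Lambda$ hyperedges. If it is $\gamma$-far, then any $\alpha k$ vertices contain at most $8\alpha2^{-s}\Lambda\le\Lambda/(2r)$ hyperedges. An $(\alpha,r)$-approximation for \dksh tells these cases apart.

For the influence problems, fix an integer $\mu>2r\alpha k$. Keep the vertices that lie in some hyperedge, and for each hyperedge add $\mu$ \emph{followers} adjacent to exactly its vertices. The graph is bipartite. With unanimity thresholds, two adjacent non-seeds never become active. An original vertex has more than $\alpha k$ neighbors, so it is active only if it is a seed. In the satisfiable case, $k$ seeds therefore have open and closed value at least $\mu\Lambda$. In the far case, $\alpha k$ seeds have both values at most $\alpha k+\mu\Lambda/(2r)<\mu\Lambda/r$. Again the approximation tells the cases apart.

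This test errs with probability at most $1/3+o(1)$ on satisfiable and on far CSPs. Run it $O(n)$ times on each CSP in the list, and accept if the majority says ``satisfiable'' for one of them. This solves \equa with bounded error in time
\[
2^{\varepsilon n+C''stn/k+o(n)}\le2^{(c/4+6C''\theta)n+o(n)},
\]
where $C''$ depends only on $d$ and $c$. For $\theta\le c/(24C'')$ this contradicts (H).
\end{proof}

An algorithm running in fpt-time has the same exponent for all $k$. This gives the following.

\begin{corollary}\label{cor:fpt}
Assume (H). None of the problems in Theorem~\ref{th:lower} can be approximated within $2^{o(k)}$ in randomized fpt-time, even by an algorithm that may choose $2^{o(k)}$ vertices and is compared with the optimum for $k$.
\end{corollary}

\section{Unanimity and near-unanimity thresholds}\label{sec:alg}

We now match Theorem~\ref{th:lower}, also for thresholds one below the degree. We then show that two below the degree is too far.

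\subsection{Thresholds at least the degree minus one}

Number the vertices $1,\dots,n$. Among the optimal solutions of \open, let $S$ have the least sum of vertex numbers. A \emph{certificate family} is a family $\mathcal C$ of vertex sets such that every $v\in\sigma(S)$ has some $C_v\in\mathcal C$ with $C_v\subseteq S$ and $v\in\sigma[C_v]$.

For unanimity thresholds the $n$ neighborhoods form such a family. With one tolerated neighbor the propagation can last many rounds, and a vertex can have $n^{\Omega(k)}$ minimal activating sets of size at most $k$. Still, a small family exists. Finding it is akin to enumerating trees with few neighbors~\cite{DJK}.

\begin{lemma}\label{lem:cert}
If $\thr(v)\ge\deg(v)-1$ for all $v$, then a certificate family of size $(2k)^{O(k)}n$ can be computed in time $(2k)^{O(k)}n^{O(1)}$.
\end{lemma}
\begin{proof}
Given a set $C$ and a vertex $v\notin\sigma[C]$, we compute $O(k^2)$ \emph{candidates} in polynomial time. If $C\subseteq S$ and $v\in\sigma(S)$, then some candidate will lie in $S\setminus C$. This suffices: for each $v$, start from $C=\emptyset$, branch on adding a candidate until $v\in\sigma[C]$ or $|C|=k$, and collect all sets that occur.

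\emph{The candidates.} Let $G'=G-\sigma[C]$, with each threshold reduced by the number of neighbors in $\sigma[C]$. Every threshold of $G'$ is at least one, and at least the degree in $G'$ minus one. A \emph{link} is a vertex of $G'$ with degree two and threshold one. A \emph{chain} is a component of the subgraph induced by the links.

Take two neighbors of $v$ in $G'$, or all if there are fewer. From $v$, start a walk through each of them and continue arbitrarily, never returning along the edge just used. Stop at the first vertex after $v$ that
\begin{itemize}
\item[(a)] has been visited before, or
\item[(b)] is neither a link nor of degree at least three, or
\item[(c)] is the $(k^2+k+1)$-st vertex after $v$ of degree at least three.
\end{itemize}
Let $P$ be the set of vertices visited after $v$. A \emph{hub} is a vertex outside $P\cup\{v\}$ with $k+2$ paths to $P$ in $G'-v$ that pairwise share only this vertex and meet $P$ only at their ends. Hubs can be found by maximum flow. The candidates of the walk are the non-links in $P$, the smallest vertex of each chain that meets $P$, and one hub if there is any.

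\emph{Correctness.} Let $C\subseteq S$ and $v\in\sigma(S)$. Run the propagation in $G'$ from $S'=S\setminus\sigma[C]$, and let $A\ni v$ be the set of activated non-seeds. Call an arc $(x,y)$ of $G'$ \emph{descending} if $x\in A$ and $y$ becomes active strictly before $x$. Each $x\in A$ has at least one descending arc and at most one other arc. This has two consequences. First, $G'[A]$ is a forest, because the earliest vertex of a cycle would have two other arcs. Second, if $(x,y)$ is descending and $y\notin S'$, then all arcs $(y,z)$ with $z\ne x$ are descending.

One of our walks begins with a descending arc, and we consider this walk. Suppose that $P$ contains some $s\in S'$. If $s$ is not a link, it is a candidate. Otherwise let $s^*$ be the smallest vertex of its chain. Together with $C\subseteq S\setminus\{s\}$, either of $s$ and $s^*$ activates the whole chain. Replacing $s$ by $s^*$ thus preserves $\sigma[S]$ and does not enlarge $S$. The choice of $S$ forces $s=s^*$, so $s$ is a candidate.

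Now suppose that $P\cap S'=\emptyset$. Then all arcs of the walk are descending, so (a) does not occur. Each vertex of $P$ has a descending arc besides the arc to its predecessor, and it has threshold one if its degree is two. So (b) does not occur either, and the walk ends by (c). From each vertex of degree at least three in $P$, leave by an edge not on the walk and follow descending arcs until $S'$ is reached. Since $G'[A]$ is a forest, these paths do not return to $P\cup\{v\}$, and they can meet each other only in $S'$. There are more than $k(k+1)$ of them, so $k+2$ end in the same seed. Hence a hub exists.

Finally, every hub lies in $S'$. Otherwise two of its $k+2$ paths avoid $S'$. Traversed from $P$, both consist of descending arcs, so they lie in $A$. With $P$ they close a cycle in $G'[A]$, which is impossible.
\end{proof}

The $2^k$-approximation of~\cite{BCNS} applies the pigeonhole principle to single vertices. We apply it to $t$-tuples.

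\begin{lemma}\label{lem:pigeon}
Let $\mathcal C$ be a certificate family, $t\ge1$ an integer and $\emptyset\ne T\subseteq\sigma(S)$. Some union $Z\subseteq S$ of at most $t$ members of $\mathcal C$ has $|\sigma[Z]\cap T|\ge2^{-k/t}|T|$.
\end{lemma}
\begin{proof}
Map $(v_1,\dots,v_t)\in T^t$ to $C_{v_1}\cup\dots\cup C_{v_t}\subseteq S$. Some set $Z$ is the image of at least $2^{-k}|T|^t$ tuples. All of these lie in $(\sigma[Z]\cap T)^t$.
\end{proof}

\begin{theorem}\label{th:alg}
For every integer $t\ge1$, \open and \closed are $2^{k/t}$-approximable in time $n^{t+O(1)}$ for unanimity thresholds, and in time $(2k)^{O(kt)}n^{t+O(1)}$ if $\thr(v)\ge\deg(v)-1$ for all $v$. \dksh is $2^{k/t}$-approximable in time $|I|^{t+O(1)}$.
\end{theorem}
\begin{proof}
Among the unions of at most $t$ members of the certificate family, return the best one of size at most $k$. Lemma~\ref{lem:pigeon} with $T=\sigma(S)$ gives the ratio for the open version, and Lemma~\ref{lem:closed} transfers it to the closed version. In a hypergraph, each hyperedge is its own certificate.
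\end{proof}

\begin{theorem}\label{th:upper}
For all problems in Theorem~\ref{th:alg}, all integers $k,\alpha\ge1$ and all $r\ge2$, we have $e(k,\alpha,r)=O(1+k/\log(\alpha r))$, with an absolute constant.
\end{theorem}
\begin{proof}
If $\alpha r<16$, use exhaustive search. Otherwise let $t=\lceil2k/\log(\alpha r)\rceil$, so that $2^{k/t}\le\sqrt{\alpha r}\le\alpha r/4$.

Consider \open. To keep seeds apart from counted vertices we use random separation~\cite{CCC}. Color each vertex red with probability $1/8$ and blue otherwise. With probability at least $8^{-k}/2$, all of $S$ is red and the set $T$ of blue vertices in $\sigma(S)$ has size at least $\frac34|\sigma(S)|$. We try $O(8^k)$ colorings and keep the best outcome.

For each coloring, perform $\alpha$ greedy rounds. A round considers the red sets of size at most $k$ that are unions of at most $t$ certificates, and adds the one that activates the most new blue vertices. Suppose that the coloring is successful and that $y$ blue vertices are active. Lemma~\ref{lem:pigeon}, applied to the inactive part of $T$, shows that the round gains at least $2^{-k/t}(|T|-y)$. The final number of active blue vertices is thus at least
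\[
\bigl(1-(1-2^{-k/t})^\alpha\bigr)|T|\ge\frac{|T|}{1+2^{k/t}/\alpha}\ge\frac{3|\sigma(S)|}{4+r}\ge\frac{|\sigma(S)|}{r}.
\]
For fixed $k$ and $\alpha$ the running time is $O(n^{t+O(1)})$. Lemma~\ref{lem:closed} covers the closed version. For hypergraphs, the same rounds work without coloring.
\end{proof}

\subsection{Thresholds at least the degree minus two}

A bounded-degree version of the layered reduction in~\cite{BCNS} shows that the algorithms cannot be extended further. Note that the graphs below satisfy $\thr(v)\ge\deg(v)-2$.

\begin{proposition}\label{prop:two}
For every $\varepsilon>0$, unless $\mathsf{FPT}=\mathsf{W[2]}$, neither \open nor \closed is $n^{1-\varepsilon}$-approximable in fpt-time on graphs of maximum degree three with thresholds in $\{1,2\}$.
\end{proposition}
\begin{proof}
A \emph{wire} is a path of vertices of threshold one, with one vertex for each edge attached to it. A \emph{diode} is a vertex of threshold two with two neighbors on an input wire and one on an output wire. An \emph{and-gadget} leads each of its input wires through a diode to a new wire, and combines the new wires along a binary tree. Each combination is a vertex of threshold two adjacent to two incoming wires and one outgoing wire. The outgoing wire at the root is the output.

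Let $(G=(V,E),k)$ be an instance of the $\mathsf{W[2]}$-hard problem \textsc{Dominating Set}~\cite{DF}, with $1\le k<|V|$. The \emph{main} wires are a top and a bottom wire for each vertex, and $L$ layers of $k+1$ wires. A diode leads from the top wire of $u$ to the bottom wire of each $v\in N[u]$. Each wire in a layer is the output of an and-gadget whose inputs are all wires of the previous layer, or all bottom wires in the case of the first layer. Seeding the top wires of a dominating set activates every layer, so both optima are at least $L$ for a yes-instance.

Consider $k$ seeds in a no-instance. Charge a seed on a main wire to that wire, a seeded diode to its input, and any other seed to the output of its and-gadget. An unseeded diode never becomes active before its input does. So an uncharged main wire becomes active only through a diode or an and-gadget all of whose inputs are active or charged. The vertices with a charged top or bottom wire do not dominate $G$, so some bottom wire stays inactive. By induction, only charged wires are active in each layer, and at least one of its $k+1$ wires is inactive.

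All active vertices thus lie on the top, bottom or charged wires, or in the diodes and gadgets attached to them. Their number is at most some $Q=|V|^{O(1)}$ that does not depend on $L$, and we may choose $Q$ so that $n\le QL$. For $L=(2Q)^{\lceil2/\varepsilon\rceil}$ the gap $L/Q$ exceeds $n^{1-\varepsilon}$.
\end{proof}

\section{Conclusions}\label{sec:concl}

Under Hypothesis (H), influence maximization with unanimity thresholds has time exponent $\Theta(1+k/\log(\alpha r))$. The ratio $2^k$ of Bazgan \emph{et al.}\ can be improved to $(1+\varepsilon)^k$ for every $\varepsilon>0$, but it remains exponential in fpt-time, and subexponentially many extra seeds do not change this. The same holds when each vertex tolerates one inactive neighbor.

Several questions remain. Our lower bound needs (H), and we do not know whether $\mathsf{FPT}\ne\mathsf{W[1]}$ alone excludes even a constant ratio for unanimity thresholds. Theorem~\ref{th:hyper} accepts arbitrary constraints, so any other source of hard dense CSPs with a gap can replace Lemma~\ref{lem:csp}. We also do not know whether its randomness can be removed. Finally, the constants in Theorems~\ref{th:lower} and~\ref{th:upper} are far apart, and the best base of the ratio in time $n^t$ is open.

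\end{document}
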